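# A doubling transition in place-cell capacity with generic grid-like inputs

Claude

*Autonomous unpublished manuscript*

**Abstract** Over what distance can a place cell driven by grid cells realize *most* arrangements of its fields? For inputs in general position, Cover's theorem says that this distance is twice the distance over which *all* arrangements are realizable. For grid-like inputs, the latter is known to be about the sum $\Sigma$ of the periods. We determine the former, in one dimension, for $M$ modules whose integer periods lie within a fixed factor of a scale $Q$ and obey no small integer relation. For large $M$ and ranges up to $2\Sigma-O(Q\log M)$, we find the realizable fraction up to a vanishing error. We also show that, outside a vanishing fraction of arrangements, the only obstruction is a copy of $M$-bit parity. The typical capacity is therefore asymptotically $\Sigma$ when $M\le\log_2\log_2Q$, and $2\Sigma$ when $M\ge\log_2\log_2Q+1$. For two large coprime periods that differ by at least six, it is exactly $\Sigma+5$.

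## Introduction

A perceptron has two capacities. With inputs in general position in $R$ dimensions, it realizes every dichotomy of $R$ patterns and half of the dichotomies of $2R$ patterns (*Cover, 1965*). The second number governs the storage of a typical labeling.

*Yim et al., 2021* modeled a place cell as a perceptron that reads periodic grid-like inputs. They proved that the range over which every field arrangement is realizable equals the rank of the inputs, as in general position, and that this rank is generically close to the sum $\Sigma$ of the periods. Beyond that range, they computed the realizable fraction numerically for the periods $\{3,4\}$ and found a modest disadvantage relative to random inputs (their Figure 6B). With such small periods, an additive constant cannot be told apart from a factor of two. We ask whether grid-like inputs have Cover's factor of two.

Existing theory does not settle this. Cover's count has been extended to manifolds, to grouped patterns, and to low-dimensional data (*Chung et al., 2018; Rotondo et al., 2020; Häberle and Bölcskei, 2026*), but these extensions do not address the exact linear dependencies of a periodic code. For Boolean inputs, *Baldi and Vershynin, 2019* used the independence of random subsets to find the leading order of the logarithm of the number of polynomial threshold functions. Our question requires the count up to a factor $1+o(1)$.

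We show that the answer depends on the number of modules. For generic periods of comparable size $Q$, the factor of two is absent with few modules and present with many. The change occurs at $\log_2\log_2Q$ modules and leaves room for at most one intermediate value of $M$. Both regimes follow from one function-counting formula. Complete proofs are given in Appendices 1–3.

## Modeling framework

### Typical capacity of a place cell

We use the one-dimensional model of *Yim et al., 2021*. Module $m\in\{1,\dots,M\}$ has an integer period $\lambda_m$ and one cell for each residue class modulo $\lambda_m$. We identify a cell with its class. The input $\mathbf x_j\in\{0,1\}^\Sigma$, where $\Sigma=\sum_m\lambda_m$, marks the $M$ cells that contain location $j$.

An *arrangement* assigns a sign $\sigma_j=\pm1$, field or no field, to each location of $I_l=\{0,\dots,l-1\}$. It is *realizable* if, for some weights and threshold, $\mathbf w\cdot\mathbf x_j>\theta$ holds exactly at the fields. Let $f(l)$ be the realizable fraction of the $2^l$ arrangements. This fraction is nonincreasing in $l$. Define

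$$l^*=\max\{l:f(l)=1\},\qquad l_{1/2}=\max\{l:f(l)\ge1/2\}.$$

The first is the contiguous-separating capacity of *Yim et al., 2021*. We call the second the *typical capacity*.

### Generic periods

Throughout, $\log$ has base 2. Fix $A>1$ and let $Q\ge2$ be an integer. We call the periods *nonresonant* if $Q\le\lambda_m\le AQ$ for all $m$ and

$$\sum_m v_m\lambda_m\neq0\quad\text{for all nonzero }v\in\mathbb Z^M\text{ with }\|v\|_\infty\le M^6\log Q.\tag{1}$$

For independent uniform integers in $[Q,2Q]$, each relation has probability at most $1/Q$. When $Q$ is large and $M\le\log Q/(8\log\log Q)$, condition (1) therefore fails with probability at most $Q^{-1/8}$. This range of $M$ extends far past the transition.

## Results

### Parity boxes obstruct field arrangements

Given a location $j$ and positive integers $k_1,\dots,k_M$, we call the set

$$\Big\{\,j+\sum_{m\in J}k_m\lambda_m\ :\ J\subseteq\{1,\dots,M\}\Big\}$$

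a *box*. The inputs at these locations, added with signs $(-1)^{|J|}$, cancel in every module. An arrangement that equals $(-1)^{|J|}$ or $-(-1)^{|J|}$ on a box is therefore unrealizable. We say that it contains a *parity box*. This is the classical parity obstruction (*Minsky and Papert, 1969*), laid out along the track.

For nonresonant periods, large $M$ and $l\le2\Sigma$, every box in $I_l$ has $2^M$ distinct points. The number of such boxes is

$$N(l)=\sum_{k_1,\dots,k_M\ge1}\Big(l-\sum_mk_m\lambda_m\Big)_+ ,$$

where $y_+=\max(y,0)$. A uniformly random arrangement thus contains on average $\mu(l)=N(l)\,2^{1-2^M}$ parity boxes.

### Few modules lose Cover's factor of two

Suppose that $M\ge2$ periods are pairwise coprime and at least $Q$. Let $0\le k<Q$, and suppose that the $2^M$ subset sums of the periods differ pairwise by at least $k$. Then (Proposition 2)

$$0\le\big(1-2^{1-2^M}\big)^k-f(\Sigma+k)\le 2Q^{M-2}\,2^{k-Q}.\tag{2}$$

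For large $Q$ and sufficiently separated subset sums, this gives $l_{1/2}=\Sigma+5$ with two modules, $\Sigma+88$ with three, and $\Sigma+22712$ with four.

For example, the periods $\{31,43\}$ used by *Yim et al., 2021* have $l^*=73$ and $l_{1/2}=79$. General-position inputs of the same rank have $l_{1/2}=146$.

### A function-counting formula for many modules

Our main result is the following (Proposition 9). There are constants $M_*$ and $C$, depending only on $A$, such that for $M\ge M_*$ nonresonant periods and every $l\le2\Sigma-CQ\log M$,

$$\big|f(l)-e^{-\mu(l)}\big|\le\varepsilon,\qquad\text{where }\ \varepsilon=2^{-2^M/3}+\frac1Q.\tag{3}$$

Moreover, at most a fraction $\varepsilon$ of all arrangements are unrealizable and yet contain no parity box. Nonresonance forces $Q>M^6/A$, so $\varepsilon\to0$ as $M\to\infty$.

On the other side of $2\Sigma$, all periods satisfy (Proposition 1)

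$$f(l)\le e^{-(l-2\Sigma)^2/(2l)}\qquad(l\ge2\Sigma).\tag{4}$$

Together, (3) and (4) give the whole curve $f$, up to a vanishing error, outside a window of relative width $O(\log M/M)$ around $2\Sigma$.

### The typical capacity doubles at $\log\log Q$ modules

Let $l_\square$ be the largest $l$ with $\mu(l)\le\ln2$. For $M\ge M_*$ nonresonant periods (Proposition 10),

$$l_{1/2}=\min(l_\square,\,2\Sigma)+O(Q\log M).\tag{5}$$

In particular,

$$\frac{l_{1/2}}{\Sigma}=O\Big(\frac{\log M}{M}\Big)+\begin{cases}1&\text{if }M\le\log\log Q,\\[2pt]2&\text{if }M\ge\log\log Q+1.\end{cases}\tag{6}$$

The implied constants depend only on $A$. The transition is abrupt because an added module roughly squares the probability that a given box carries parity. Meanwhile, the number of boxes stays between $Q$ and $Q\,2^{O(M)}$ for $\Sigma+Q\le l\le2\Sigma$.

### Resonant periods delay the transition

Some hypothesis like (1) is necessary. Suppose that the periods form an arithmetic progression and $M\ge2$. Then they have at most $M^3$ distinct subset sums, and Proposition 2 gives $l_{1/2}<\Sigma+M^62^{M^3}$. For large $Q$, the factor of two is then absent whenever $M^3\le\frac12\log Q$.

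Such periods can be pairwise coprime, as with $\lambda_m=1+(q+m)M!$. Coprimality maximizes the coding range and the rank, but it does not guarantee the transition (6).

## Discussion

### Rank does not determine typical capacity

The capacity $l^*$ depends only on the rank of the inputs, whereas $l_{1/2}$ depends on their sparse dependencies. *Yim et al., 2021* argue on anatomical grounds that a place cell reads two or three modules. At fine resolution, such a cell fails on a typical arrangement almost as soon as it fails on any. Spreading the same number of grid cells over enough nonresonant modules nearly doubles $l_{1/2}$, measured in discrete locations, and leaves $l^*$ essentially unchanged.

### Summary of mathematical results

We express $f(l)$ as a probability concerning a random half of the locations. We then show that, below $2\Sigma$, boxes are the only minimal dependencies that contribute appreciably to this probability.

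Several steps adapt known ideas. Our sieve has the form of multilevel hashing (*Broder and Karlin, 1990*), and its link to rank resembles the combinatorial description of lexicographic standard monomials (*Cerlienco and Mureddu, 1995*). We also use the area theorem for erasures (*Ashikhmin et al., 2004*; see also *Kudekar et al., 2017*) and the error squaring of product codes (*Elias, 1954*). Large dependencies are removed by a variant of the isoperimetric argument of *Tillich and Zémor, 2000*. Small ones are counted by an entropy argument in the spirit of *Ellis et al., 2016*.

### Scope and open questions

Our proof needs a large constant $M_*$, so for biological numbers of modules the applicable results are Proposition 2 and (4). We have not resolved the window around $2\Sigma$ or treated periods with unbounded ratios. We also weight all arrangements equally and impose no margin. Sparse arrangements, robustness, and two-dimensional arenas remain open.

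## References

- **Arratia R**, Goldstein L, Gordon L. 1989. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability* **17**:9–25.
- **Ashikhmin A**, Kramer G, ten Brink S. 2004. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Transactions on Information Theory* **50**:2657–2673.
- **Baldi P**, Vershynin R. 2019. Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM Journal on Mathematics of Data Science* **1**:699–729.
- **Broder AZ**, Karlin AR. 1990. Multilevel adaptive hashing. *Proceedings of SODA*, 43–53.
- **Cerlienco L**, Mureddu M. 1995. From algebraic sets to monomial linear bases by means of combinatorial algorithms. *Discrete Mathematics* **139**:73–87.
- **Chung S**, Lee DD, Sompolinsky H. 2018. Classification and geometry of general perceptual manifolds. *Physical Review X* **8**:031003.
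- **Cover TM**. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* **EC-14**:326–334.
- **Elias P**. 1954. Error-free coding. *Transactions of the IRE Professional Group on Information Theory* **4**:29–37.
- **Ellis D**, Friedgut E, Kindler G, Yehudayoff A. 2016. Geometric stability via information theory. *Discrete Analysis* 2016:10.
- **Häberle K**, Bölcskei H. 2026. Function-counting theory for low-dimensional data structures. arXiv:2607.01010.
- **Kudekar S**, Kumar S, Mondelli M, Pfister HD, Şaşoğlu E, Urbanke R. 2017. Reed–Muller codes achieve capacity on erasure channels. *IEEE Transactions on Information Theory* **63**:4298–4316.
- **Minsky M**, Papert S. 1969. *Perceptrons*. MIT Press.
- **Stanley RP**. 2007. An introduction to hyperplane arrangements. In *Geometric Combinatorics*, AMS, 389–496.
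- **Talagrand M**. 1993. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis* **3**:295–314.
- **Tillich JP**, Zémor G. 2000. Discrete isoperimetric inequalities and the probability of a decoding error. *Combinatorics, Probability and Computing* **9**:465–479.
- **Yim MY**, Sadun LA, Fiete IR, Taillefumier T. 2021. Place-cell capacity and volatility with grid-like inputs. *eLife* **10**:e62702.
- **Zaslavsky T**. 1975. Facing up to arrangements. *Memoirs of the AMS* **154**.

## Appendix 1

### The dependencies of grid-like inputs

This Appendix relates realizability to linear dependence. First, we express $f(l)$ through random subsets. Second, we treat few modules. Third, we give local coordinates for nonresonant periods.

A *dependency* is a finitely supported function $g:\mathbb Z\to\mathbb R$ with $\sum_jg_j\mathbf x_j=0$, that is, with zero sum on every cell. A *circuit* is a minimal support of a nonzero dependency. A *broken circuit* is a circuit with its least element removed. The *nullity* of a set is the dimension of the space of dependencies that it supports. This space is spanned by dependencies whose supports are circuits.

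### Counting by random subsets

**Proposition 1.** *For any periods, $f(l)$ is the probability that a uniformly random subset $S\subseteq I_l$ contains no broken circuit of $I_l$. Consequently, (4) holds.*

*Proof.* We can raise the threshold slightly to make all inequalities strict. We can then absorb it into the weights, since $\mathbf 1\cdot\mathbf x_j=M$. Realizable arrangements thus correspond to the regions cut out by the hyperplanes $\mathbf w\cdot\mathbf x_j=0$, $j\in I_l$.

By the theorem of *Zaslavsky, 1975* and Whitney's broken-circuit theorem, the number of regions of a central hyperplane arrangement equals the number of subsets containing no broken circuit (*Stanley, 2007*, Theorems 2.5 and 4.12). Such a subset is linearly independent, so $f(l)\le\mathbb P(|S|\le\Sigma)$. Hoeffding's inequality gives (4). ∎

### Few modules

Let $\Pi(z)=\prod_m(1-z^{\lambda_m})$.

**Proposition 2.** *(i) For any periods, if $\Pi$ has $\tau$ nonzero coefficients, then $l_{1/2}<\Sigma+\tau^22^\tau$. (ii) Inequality (2) holds under the hypotheses stated with it.*

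*Proof.* Say that $\sigma$ *follows* $g$ if $\sigma_jg_j\ge0$ for all $j$. By Gordan's alternative, $\sigma$ is unrealizable exactly when it follows a nonzero dependency supported in $I_l$. Identify $g$ with the polynomial $\sum_jg_jz^j$. The dependencies are then the common multiples of the $1-z^{\lambda_m}$.

(i) The dependencies $z^i\Pi$, $0\le i<k$, are supported in $I_{\Sigma+k}$. Each support meets at most $\tau(\tau-1)$ others, so we can choose at least $k/\tau^2$ disjoint ones. A random $\sigma$ follows each chosen dependency or its negative with probability $2^{1-\tau}$, independently. Taking $k=\tau^22^\tau$ gives $f(\Sigma+k)\le e^{-2}$.

(ii) By coprimality, the least common multiple of the $1-z^{\lambda_m}$ is $\Pi/(1-z)^{M-1}$. Division with remainder shows that every dependency in $I_{\Sigma+k}$ has the form

$$g=\Big(a(z)+\frac{b(z)}{(1-z)^{M-1}}\Big)\Pi(z),\qquad \deg a<k,\quad\deg b<M-1.$$

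The $k$ translates $z^i\Pi$ have disjoint supports of size $2^M$. Hence $\sigma$ follows no nonzero dependency with $b=0$ with probability exactly $(1-2^{1-2^M})^k$.

If $b\ne0$, the power-series coefficients of $b/(1-z)^{M-1}$ are the values $\beta(j)$ of a nonzero polynomial of degree at most $M-2$. Since $\Pi\equiv1\pmod{z^Q}$, we have $g_j=\beta(j)$ for $k\le j<Q$.

The divided difference of $\beta$ at any $M$ points is zero. If $\beta$ alternated weakly in sign at those points, it would vanish at all of them, which is impossible. An arrangement that follows $g$ therefore has at most $M-2$ sign changes on $[k,Q)$. This event has probability at most $2Q^{M-2}2^{k-Q}$. ∎

### Local coordinates

From now on the periods are nonresonant, and $M$ is sufficiently large in terms of $A$. The relation $v=(\lambda_2,-\lambda_1,0,\dots,0)$ shows that $AQ>M^6$, so $Q\ge M^5$. Set

$$d=2^M,\qquad n=\lceil2AM\rceil,\qquad T=M^5,\qquad t_*=\lceil3\log Q\rceil.$$

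A cell contains at most $n$ locations of $I_{2\Sigma}$. For a cell of module $m$, any two of these differ by $k\lambda_m$ with $|k|<n$.

Define the *distance* between integers $j$ and $j'$ as the least $\|v\|_\infty$ over $v\in\mathbb Z^M$ with $j'-j=v\cdot\lambda$, or as infinity if there is no such $v$. The ball $B(a,r)$ for this distance has at most $(2r+1)^M$ points. A set is *local* if it lies in $I_{2\Sigma}\cap B(a,3Tt_*)$ for some $a\in\mathbb Z$. We give its point $a+v\cdot\lambda$ the *coordinates* $v$, where $\|v\|_\infty\le3Tt_*$.

Borrowing a term from coding theory, we call a finite nonempty subset of $\mathbb Z^k$ a *stopping set* if no axis-parallel line meets it in exactly one point. A box in $\mathbb Z^k$ is a product of two-element sets.

**Proposition 3.**

*(i) Given $a$, coordinates are unique. Two points of a local set share a cell of module $m$ exactly when they differ only in coordinate $m$, and they then differ by less than $n$ in that coordinate. In particular, local circuits are stopping sets.*

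*(ii) A stopping set in $\mathbb Z^k$ has at least $2^k$ points, and at least $\frac32\,2^k$ unless it is a box.*

*(iii) For $l\le2\Sigma$, there are $N(l)$ boxes in $I_l$, and each is a circuit with $d$ points. Two distinct ones share at most $d/2$ points. A location lies in at most $(2n)^M$ of them.*

*Proof.* (i) Suppose that $(v-v')\cdot\lambda=k\lambda_m$ with $|k|<n$. Then $v-v'-ke_m$ is a relation of size at most $6Tt_*+n\le M^6\log Q$, so it is zero. This proves uniqueness and the description of cells. A cell cannot meet the support of a dependency in exactly one point, which gives the last claim.

(ii) We use induction on $k$, the case $k=0$ being trivial. The nonempty slices orthogonal to the last axis are stopping sets, and there are at least two of them. If there are three or more, the set has at least $3\cdot2^{k-1}$ points. If there are exactly two, they are translates of each other, and the set is a box exactly when they are.

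(iii) In coordinates centered at any of its points, a box is a product $\prod_m\{0,c_m\}$ with $0<|c_m|<n$. This gives its size and the bound $(2n)^M$. Centering at a common point gives the intersection bound. Centering at the least point shows that the box determines $(j,k_1,\dots,k_M)$, which gives the count $N(l)$. A box supports a dependency, and by (i) and (ii) no proper subset does. ∎

Every circuit is *connected* in the graph that joins locations sharing a cell. Otherwise, restricting its dependency to one component would give a dependency with smaller support.

## Appendix 2

### Circuits in a random set of locations

This Appendix shows that circuits other than boxes are rare in a random set of density slightly above one half. First, we bound local nullity by a sieve. Second, we exclude circuits of large diameter. Third, we bound the probability of the remaining circuits.

Let $S_p$ contain each nonnegative integer independently with probability $p$. Set

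$$p_i=\frac12+\frac iM,\qquad s=\lceil(2A+3)(1+\log M)\rceil,\qquad m_0=M-s,\qquad\Sigma_m=\sum_{i\le m}\lambda_i.$$

Then $s\ge2A(1+\ln M)$ and $2^s\ge M^3$. Throughout this Appendix we assume

$$l\le2\Sigma-(8s+15)AQ.\tag{7}$$

For a suitable $C$, this follows from $l\le2\Sigma-CQ\log M$.

### A sieve that bounds nullity

For a set $X$ of nonnegative integers, define

$$D_0(X)=X,\qquad D_m(X)=\{j\in D_{m-1}(X):\ j-k\lambda_m\in D_{m-1}(X)\text{ for some }k\ge1\}.$$

At step $m$, each cell of module $m$ removes its first surviving location. The sets $D_m(X)$ increase with $X$. Let $Z_m(X)$ be the space of functions supported in $X$ with zero sum on every cell of the first $m$ modules.

**Proposition 4.** *If $X$ is local, then $\dim Z_m(X)\le|D_m(X)|$. Every local circuit $\Gamma$ satisfies $\max\Gamma-\min\Gamma\ge\Sigma$.*

*Proof.* Order $X$ lexicographically by coordinates, with the first coordinate most significant. The *leading point* of a nonzero function is the largest point of its support. The dimension of a space of functions equals its number of leading points. It thus suffices to show that the leading point $v$ of any nonzero $g\in Z_m(X)$ lies in $D_m(X)$.

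We use induction on $m$, the case $m=0$ being trivial. The line through $v$ in direction $m$ contains another point $v'$ of the support. Since $v$ is leading, $v'=v-ke_m$ with $k\ge1$.

Let $g'$ be the restriction of $g$ to the points that agree with $v'$ in coordinates $m,\dots,M$. Then $g'\in Z_{m-1}(X)$. Its leading point is $v'$, because a larger point of its support would exceed $v$ in the order of the first $m-1$ coordinates. The induction hypothesis, applied to $g$ and to $g'$, puts both $v$ and $v'$ in $D_{m-1}(X)$. Hence $v\in D_m(X)$.

For a local circuit, it follows that $D_M(\Gamma)\ne\emptyset$. By induction, every location of $D_m(\Gamma)$ is at least $\min\Gamma+\Sigma_m$. ∎

**Proposition 5.** *We have $\mathbb E\,|D_{m_0}(S_{p_3})\cap I_{l+Q}|\le2^{1-M^3}Q$. For each $j\in I_l$, we have $\mathbb P(j\in D_{m_0}(S_{p_3}))\le2^{1-M^3}$.*

*Proof.* Write $\pi_m(j)=\mathbb P(j\in D_m(S_{p_3}))$ and $F_m(x)=\sum_{j\in I_x}\pi_m(j)$. The sieve commutes with translation, and $S_{p_3}+1$ is contained in a copy of $S_{p_3}$. Hence $\pi_m$ is nondecreasing. The second claim therefore follows from the first, since $Q\,\pi_{m_0}(j)\le F_{m_0}(l+Q)$.

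*(i) One step.* Let $x\le2\Sigma$ and $\lambda=\lambda_{m+1}$. For $j<x$, the event $j\in D_m$ depends only on the locations $j-\sum_{i\le m}k_i\lambda_i$ with $0\le k_i<n$. By (1), these sets are disjoint as $j$ runs through $c\cap I_x$, for any cell $c$ of module $m+1$. The corresponding events are thus independent.

Let $\nu_c=\sum_{j\in c\cap I_x}\pi_m(j)$. The cell $c$ removes a point of $I_x$ with probability at least $1-e^{-\nu_c}$, so

$$F_{m+1}(x)\le\sum_c\psi(\nu_c),\qquad\psi(\nu)=\nu-1+e^{-\nu}.\tag{8}$$

Since $\pi_m$ is nondecreasing and any two cells of the module interlace, the numbers $\nu_c$ differ by at most one. Also, $\lambda\pi_m(j)\le\sum_{i=j}^{j+\lambda-1}\pi_m(i)$. Therefore

$$\frac{F_m(x)}\lambda-1\le\nu_c\le\frac{F_m(x+\lambda)}\lambda.\tag{9}$$

*(ii) The first $M-3s$ modules.* Let $\Lambda=\max_m\lambda_m$ and $x_0=l+(2s+1)\Lambda$. By (7), we have $x_0\le2\Sigma-(6s+14)AQ$. Hence

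$$F_0(x_0)=p_3x_0\le\Sigma-(3s+1)AQ\le(1-1/M)\,\Sigma_{M-3s}.$$

While $F_m(x_0)\ge AQ(1+\ln M)$, (9) gives $\nu_c\ge\ln M$ for every cell. Then (8) gives

$$F_{m+1}(x_0)\le F_m(x_0)-(1-1/M)\lambda_{m+1}.$$

Since $F_m(x_0)$ is nonincreasing in $m$, we conclude that $F_{M-3s}(x_0)\le AQ(1+\ln M)\le sQ/2$.

*(iii) The next $2s$ modules.* Put $y_i=F_{M-3s+i}(x_0-i\Lambda)/Q$, so that $y_0\le s/2$. The function $\psi$ is increasing and convex with $\psi(0)=0$. Hence $\lambda\psi(F/\lambda)\le Q\psi(F/Q)$ for $\lambda\ge Q$ and $F\ge0$. By (8) and (9), we get $y_{i+1}\le\psi(y_i)\le y_i$.

Since $\psi(y)\le y-\frac12$ for $y\ge1$, we have $y_s\le1$. Since $\psi(y)\le y^2/2$, we then have $y_{2s}\le2^{1-2^s}\le2^{1-M^3}$. Finally, $x_0-2s\Lambda\ge l+Q$. ∎

### Circuits of large diameter

Integer periods always satisfy some relations, so a long circuit need not have consistent coordinates. Proposition 4 says nothing about such circuits. We exclude them with a local test.

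**Proposition 6.** *Let $j\in I_l$ and let $t\ge1$ be an integer. With probability at least $1-2^{-t}$, every circuit through $j$ in $S_{p_2}\cap I_l$ lies in $B(j,3Tt)$.*

*Proof.* *(i) A local test.* For $a\in\mathbb Z$, define the block

$$P_a=\Big\{a+\sum_{i\le m_0}v_i\lambda_i:\ 0\le v_i<T\Big\}.$$

Every integer lies in exactly $T^{m_0}$ blocks. For an interval $W$ and a set $S$, let $Y_a(S,W)$ be the space of functions supported in $S\cap P_a\cap W$ that have zero sum on each cell $c$ of the first $m_0$ modules with $c\cap W\subseteq P_a$.

Call a location *unresolved* if, for every block $P_a$ containing it, some function in $Y_a(S,W)$ is nonzero there. Let $U(S,W)$ be the set of unresolved locations. It contains every circuit in $S\cap W$, as one sees by restricting the dependency to each block. It also increases with $W$, because enlarging $W$ enlarges the allowed support and can only remove constraints.

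*(ii) Few locations are unresolved.* Take $W=I_{l+Q}$. Say that $P_a$ *cuts* a cell $c$ of the first $m_0$ modules if it contains some but not all of $c\cap W$. Imposing zero sums on the cut cells reduces $Y_a(S,W)$ to $Z_{m_0}(S\cap P_a\cap W)$. By Proposition 4,

$$\dim Y_a(S,W)\le|D_{m_0}(S)\cap P_a\cap W|+\#\{\text{cells cut by }P_a\}.$$

A cut cell has consecutive locations $i$ and $i+\lambda_m$ in $W$, exactly one of which lies in $P_a$. For fixed $i$ and $m\le m_0$, this happens for at most $2T^{m_0-1}$ values of $a$. Summing over $a$ and using Proposition 5, we get

$$T^{-m_0}\sum_a\mathbb E\dim Y_a(S_{p_3},W)\le2^{1-M^3}Q+\frac{2M|W|}{T}\le\frac{5AQ}{M^3}.$$

Differentiating the product measure gives

$$\frac{\mathrm d}{\mathrm dp}\,\mathbb E\dim Y_a(S_p,W)=\sum_i\mathbb P\big(\text{some function in }Y_a(S_p\cup\{i\},W)\text{ is nonzero at }i\big).$$

For $p\ge p_2$, the right side is at least $\mathbb E\,|U(S_{p_2},W)\cap P_a|$. Integrating over $[p_2,p_3]$ and summing over $a$ yields $\mathbb E\,|U(S_{p_2},W)|\le5AQ/M^2$.

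Let $U_0=U(S_{p_2},I_l)$. For $0\le k<Q$ we have $I_l+k\subseteq W$. By translation and monotonicity in the interval, $\mathbb P(i\in U_0)\le\mathbb P(i+k\in U(S_{p_2},W))$. Averaging over $k$ shows that every $i\in I_l$ satisfies

$$\mathbb P(i\in U_0)\le\frac{5A}{M^2}\le\frac1{2n}.$$

*(iii) The last $s$ modules.* For $1\le r\le s$, let $U_r$ consist of the locations of $U_{r-1}$ that share their cell of module $m_0+r$ with another location of $U_{r-1}$. By induction, every circuit in $S_{p_2}\cap I_l$ lies in $U_s$.

The event $i\in U_r$ depends only on the locations $i+\sum_{m\le m_0+r}v_m\lambda_m$ with all $|v_m|<T$. By (1), these sets are disjoint for distinct locations of $I_l$ in one cell of module $m_0+r+1$. Hence $\eta_r=\max_i\mathbb P(i\in U_r)$ satisfies $\eta_{r+1}\le n\eta_r^2$. It follows that

$$\eta_s\le(n\eta_0)^{2^s}\le2^{-M^3}.$$

*(iv) No long paths.* Suppose that a circuit through $j$ leaves $B(j,3Tt)$. Being connected, it contains a path from $j$ to the outside of that ball, with steps of length less than $T$.

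Put $j_0=j$. Let $j_{i+1}$ be the successor of the last vertex of the path within distance $2T$ of $j_i$. Consecutive terms are within distance $3T$. For $i<t$, the endpoint of the path is therefore more than $2T$ from $j_i$, so $j_1,\dots,j_t$ are all defined. By construction, they are pairwise more than $2T$ apart.

There are at most $(6T+1)^{Mt}$ such sequences. For each one, the events $j_i\in U_s$ depend on disjoint balls of radius $T$ and are independent. The total probability is at most $\big((6T+1)^M2^{-M^3}\big)^t\le2^{-t}$. ∎

### Circuits of small diameter

In the next two propositions, $\Omega\subseteq I_l$ is a local set with $|\Omega|\le2^{2M^2}$.

**Proposition 7.** *For $w\le M^3d$, the set $\Omega$ contains at most $2^{w/100}$ circuits of size $w$.*

*Proof.* We may assume $w\ge d$. Let $k=\lceil3\log M\rceil$ and $b=\lfloor M/k\rfloor$. Partition the coordinates into groups $G_1,\dots,G_b$ of size $k$ and a remainder $G_0$.

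Let $\Gamma\subseteq\Omega$ be a circuit of size $w$. A *$G$-slice* is a nonempty subset of $\Gamma$ obtained by fixing all coordinates outside $G$. Each $G$-slice is a stopping set in $\mathbb Z^G$. Let $\varphi_i$ be the fraction of points of $\Gamma$ whose $G_i$-slice is not a box.

Take $\xi$ uniform on $\Gamma$, and let $H$ denote Shannon entropy. The chain rule and Proposition 3(ii) give

$$M+3\log M\ge H(\xi)\ge\sum_{i=0}^bH\big(\xi_{G_i}\mid\xi_{G_i^c}\big)\ge\sum_{i=0}^b\Big(|G_i|+\varphi_i\log\tfrac32\Big).$$

Hence some $i\ge1$ has $\varphi_i\le\varphi$, where $\varphi=6\log M/b=O(\log^2M/M)$.

We encode $\Gamma$ in two stages. First we give $i$ and list the $G_i$-slices that are boxes. There are at most $w/2^k\le w/M^3$ of them, and each is determined by two opposite corners in $\Omega$. This leaves at most $Mw\,2^{4w/M}$ possibilities. The list is nonempty because $\varphi<1$.

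Next we recover the remaining points by breadth-first search from the listed ones, using connectedness. Each point has fewer than $2nM$ possible neighbors. For each of these, we record whether it is a newly discovered point of $\Gamma$. After padding, the record is a binary string of length $2nMw$ with at most $\varphi w$ ones. The number of such strings is at most

$$(2enM/\varphi)^{\varphi w}=2^{O(w\log^3M/M)}.$$

Since $w\ge2^M$, the product of the two counts is at most $2^{w/100}$ for large $M$. ∎

We use the following case of the isoperimetric inequality of *Talagrand, 1993* (Theorem 1.1). Let $\mathcal E$ be an increasing family of subsets of a finite set. For $S\in\mathcal E$, let $h(S)$ count the elements whose removal takes $S$ out of $\mathcal E$, and put $h=0$ outside $\mathcal E$. Suppose that $\mathcal E$ has probability $u\in(0,\frac12]$ under the product measure with parameter $p\in[\frac12,\frac23]$. Then, for an absolute constant $c_0>0$,

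$$\mathbb E_p\sqrt h\ge c_0\,u\sqrt{\ln(1/u)}.\tag{10}$$

**Proposition 8.** *The probability that $S_{p_1}\cap\Omega$ contains a circuit other than a box is at most $2^{-1.4d}$.*

*Proof.* Let $\mathcal E$ be the event that $S=S_p\cap\Omega$ contains such a circuit, and let $u(p)$ be its probability. By Proposition 4, $\mathcal E$ forces $D_M(S)\neq\emptyset$. Since $D_M\subseteq D_{m_0}$, Proposition 5 gives

$$u(p_2)\le|\Omega|\,2^{1-M^3}\le\tfrac12.$$

*(i) Small circuits.* Let $\mathcal L$ be the event that $S$ contains two distinct boxes, or a circuit that is not a box and has at most $M^3d$ points. For $p\le p_2$ we have $p\le2^{-0.99}$. There are at most $|\Omega|^2$ boxes in $\Omega$, so Propositions 3 and 7 give

$$\mathbb P_p(\mathcal L)\le|\Omega|^4p^{3d/2}+\sum_{w\ge3d/2}2^{w/100}p^w\le2^{-1.45d}.$$

*(ii) Many pivotal points.* Put $w_0=(M^3-1)d$. We claim that, outside $\mathcal L$, either $h(S)=0$ or $h(S)\ge w_0$.

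Suppose that removing some point $i$ destroys $\mathcal E$. Let $\Gamma\subseteq S$ be a circuit that is not a box, so that $|\Gamma|>M^3d$. All circuits of $S\setminus\{i\}$ are boxes, and there is at most one of them.

If there is none, $S$ has nullity one. Then $\Gamma$ is its only circuit, and removing any point of $\Gamma$ destroys $\mathcal E$.

If there is one, say $\Gamma_0$, then $S$ has nullity at most two. Removing any point of $\Gamma\setminus\Gamma_0$ lowers the nullity and preserves $\Gamma_0$, which becomes the only circuit. This again destroys $\mathcal E$, and the claim follows.

*(iii) A differential inequality.* The claim gives $\sqrt h\le h/\sqrt{w_0}+\sqrt{w_0}\,\mathbf 1_{\mathcal L}$. The Margulis–Russo formula gives $\mathbb E_ph=p\,u'(p)$. Suppose that $u(p_1)>2^{-1.4d}$. By (10), throughout $[p_1,p_2]$,

$$c_0\,u\sqrt{\ln(1/u)}\le\frac{u'}{\sqrt{w_0}}+\sqrt{w_0}\,2^{-1.45d}.$$

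For large $M$, the last term is at most half of the left side. Hence

$$\frac{\mathrm d}{\mathrm dp}\sqrt{\ln(1/u)}\le-\frac{c_0\sqrt{w_0}}4.$$

Integrating over this interval, whose length is $1/M$, yields

$$\ln\frac1{u(p_1)}\ge\frac{c_0^2\,w_0}{16M^2}>d.$$

This contradicts $u(p_1)>2^{-1.4d}>e^{-d}$. ∎

## Appendix 3

### Function counting and typical capacity

This Appendix assembles the main results. First, we prove the counting formula. Second, we locate the typical capacity.

We use Theorem 1 of *Arratia et al., 1989* in the following form. Let finitely many events $E_\alpha$ have total probability $\mu>0$. Suppose that each $E_\alpha$ is independent of the family of events indexed outside a set $\mathcal N_\alpha\ni\alpha$. Then the probability that none occurs differs from $e^{-\mu}$ by at most

$$\frac1\mu\sum_\alpha\Big(\sum_{\beta\in\mathcal N_\alpha}\mathbb P(E_\alpha)\mathbb P(E_\beta)+\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb P(E_\alpha\cap E_\beta)\Big).\tag{11}$$

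**Proposition 9.** *For $M\ge M_*$ nonresonant periods and $l$ satisfying (7), inequality (3) holds. At most a fraction $\varepsilon$ of all arrangements are unrealizable and contain no parity box.*

*Proof.* Write $\mu=\mu(l)$.

*(i) Circuits other than boxes.* Let $t_0=\min(t_*,2d)$ and $\Omega_j=I_l\cap B(j,3Tt_0)$. This set is local and has at most $(12Td+1)^M\le2^{2M^2}$ points.

By Proposition 6, outside an event of probability at most $lQ^{-3}$, every circuit in $S_{p_1}\cap I_l$ lies in $B(j,3Tt_*)$, where $j$ is its least element. Such a circuit is local, so Proposition 4 gives $j<l-\Sigma$. This leaves $(l-\Sigma)_+\le N(l)$ choices of $j$.

Fix one of them. By Proposition 8, a circuit other than a box occurs inside $\Omega_j$ with probability at most $2^{-1.4d}$. A circuit through $j$ can leave $\Omega_j$ while staying in $B(j,3Tt_*)$ only if $t_0=2d$. By Proposition 6, this has probability at most $2^{-2d}$. In total,

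$$\mathbb P(S_{p_1}\cap I_l\text{ contains a circuit other than a box})\le2N(l)\,2^{-1.4d}+\frac{2AM}{Q^2}.$$

We can obtain $S_{p_1}$ from $S_{1/2}$ by adding each location independently with probability $2/M$. If $S_{1/2}$ contains a broken circuit, that circuit is completed with conditional probability at least $2/M$. So the probability that $S_{1/2}$ contains a broken circuit of $I_l$ arising from a circuit other than a box is at most

$$\frac M2\Big(2N(l)\,2^{-1.4d}+\frac{2AM}{Q^2}\Big)\le M\mu\,2^{-0.4d}+\frac1Q.\tag{12}$$

*(ii) Boxes.* Let $f_0$ be the probability that $S_{1/2}$ contains no broken box of $I_l$. Let $f_1$ be the fraction of arrangements with no parity box.

In both cases, each box defines an event of probability $2^{1-d}$ that depends only on its own points. By Proposition 3, a box meets at most $d(2n)^M$ boxes, and two distinct boxes cover at least $3d/2$ points. In both cases, two distinct events therefore occur together with probability at most $2^{2-3d/2}$. By (11),

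$$\max\big(|f_0-e^{-\mu}|,\ |f_1-e^{-\mu}|\big)\le d(2n)^M\big(2^{1-d}+2^{1-d/2}\big)\le2^{-0.4d}.$$

This bound holds trivially when $\mu=0$.

*(iii) Conclusion.* Proposition 1, (12), and the parity obstruction give

$$f_0-M\mu\,2^{-0.4d}-\frac1Q\le f(l)\le f_1.$$

If $\mu\le d$, the numbers $f(l)$, $f_1$ and $e^{-\mu}$ lie in an interval of length $(Md+2)2^{-0.4d}+1/Q$. If $\mu>d$, they lie in $[0,\,e^{-d}+2^{-0.4d}]$. Both intervals have length at most $\varepsilon$. Hence $|f(l)-e^{-\mu}|\le\varepsilon$ and $f_1-f(l)\le\varepsilon$, which are the two claims. ∎

**Proposition 10.** *For $M\ge M_*$ nonresonant periods, (5) and (6) hold.*

*Proof.* Let $l^+$ be the largest integer satisfying (7), so that $l^+=2\Sigma-O(Q\log M)$. We have $N(l)=0$ for $l\le\Sigma$, and $N(l)/(l-\Sigma)$ is nondecreasing for $l>\Sigma$. Hence

$$\mu(l+Q)\ge\Big(1+\frac1{AM}\Big)\mu(l)\qquad(l\le2\Sigma).$$

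Multiplying or dividing $\mu=\ln2$ by this factor moves $e^{-\mu}$ away from $\frac12$ by an amount of order $1/M$. That amount exceeds $\varepsilon$, since $\varepsilon\le2M^{-5}$.

By (3), it follows that $f\ge\frac12$ at $\min(l_\square,l^+)-Q$. Likewise, $f(l_\square+1+Q)<\frac12$ provided that $l_\square+1+Q\le l^+$. If that condition fails, then $l_\square\ge2\Sigma-O(Q\log M)$, and (4) gives $f(2\Sigma+Q)<\frac12$. This proves (5).

Suppose that $M\le\log\log Q$. Then $2^d\le Q$. Since $N(l)\ge l-\Sigma$, we obtain $\Sigma\le l_\square\le\Sigma+Q$.

Suppose instead that $M\ge\log\log Q+1$. Then $Q\le2^{d/2}$. Every vector $(k_1,\dots,k_M)$ contributing to $N(2\Sigma)$ has $\sum_mk_m\le n$, so there are at most $2^n$ such vectors. Therefore

$$\mu(2\Sigma)\le2AMQ\cdot2^{n+1-d}\le2AM\cdot2^{n+1-d/2}<\ln2,$$

and $l_\square\ge2\Sigma$. Dividing (5) by $\Sigma\ge MQ$ gives (6) in both cases. ∎
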